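# Continuous-Time Mean-Variance Portfolio Selection with a Limited Number of Trades: Sharp Bounds on the Price of Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much of the continuous-time mean-variance efficient frontier can be reached with finitely many trades. The market has a bond and $m$ stocks with constant coefficients and positive excess returns, and positions are unconstrained. Under continuous trading, the price of risk $k$ over a horizon $T$ satisfies $\log(1+k^2)=\rho T$. We allow at most $N$ holding periods on every path, ending at arbitrary stopping times. It is shown that $\log(1+k^2)\le T\Lambda(N/T)$, with equality up to $o(T)$ uniformly in $N$, where $\Lambda$ is a Legendre transform derived from a single holding period. One period attains an explicit growth rate below $\rho/2$, and $o(T)$ periods attain no higher rate. Under a positivity condition on the drifts, a small trading frequency $\nu$ raises this rate by order $\nu^{2/3}$, with a sharp constant given by a Dirichlet eigenvalue of a simplex. Order $T^2$ periods are necessary and sufficient to retain a fixed fraction of the continuous-trading price of risk.

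**Key Words.** Continuous time, Mean-variance, Price of risk, Optimal stopping, Discrete rebalancing.

**AMS Classification.** Primary 91G10, Secondary 93E20, 60G40.

## 1. Introduction

In the mean-variance model of Markowitz [13] with a riskless asset, the efficient frontier is a straight line in the mean–standard-deviation plane. Its slope $k$, the price of risk, is the largest available Sharpe ratio. Zhou and Li [18] computed this slope in continuous time. For constant coefficients their result reads

$$\log(1+k^2)=\rho T, \tag{1.1}$$

where $\rho$ is the squared instantaneous Sharpe ratio of the market. This exponential growth is produced by a portfolio that is revised at every instant. It is natural to ask how much of it remains when only $N$ revisions are allowed.

If the trading dates are fixed in advance, the answer is given by the multiperiod frontier of Li and Ng [12]. Dates chosen by the investor have mainly been studied in hedging. Martini and Patry [14] treat a given number of transactions by a sequence of stopping problems, and Geiss and Geiss [9] prove lower bounds for random dates. Sharp high-frequency constants are due to Fukasawa [8] and, for several assets, to Gobet and Landon [10]. Cai et al. [7] take the mean of the hedging error into account. These asymptotic results keep the horizon fixed, so they do not determine the exponent in (1.1).

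Long horizons have been studied with a fee per trade. Morton and Pliska [15] reduce the growth-optimal problem to one stopping problem, and risk-sensitive versions appear in [5] and [16]. A fee does not limit the number of trades on each path, however. The distinction matters here because the variance is determined by exponentially rare paths. In fact, a bound on the *expected* number of trades does not reduce the exponent at all (Remark 6.1).

The aim of this paper is to find the replacement for (1.1) under a pathwise bound $N$, in a market with constant coefficients and positive excess returns. We show that the optimal value of $\log(1+k^2)$ is $T\Lambda(N/T)+o(T)$ for a concave function $\Lambda$, and that

$$\Lambda(0+)=\lambda_*<\frac\rho2,\qquad \rho-\Lambda(\nu)\sim\frac{\gamma}{\nu}\quad(\nu\to\infty),$$

with explicit $\lambda_*$ and $\gamma$. Under the additional positivity condition (5.7),

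$$\Lambda(\nu)-\lambda_*\sim3\left(\frac{\mu\nu^2}{4}\right)^{1/3}\quad(\nu\to0),$$

where $\mu$ is the principal Dirichlet eigenvalue of a simplex. To our knowledge, the formula for $\Lambda$, the value of $\lambda_*$, and the two-thirds law are new, even for one stock. The constant $\gamma$ comes from the quartic function of Atkinson and Wilmott [2] (see also [1] and [10]). What we add there is an expansion that respects the pathwise bound and is uniform in the horizon.

The paper proceeds as follows. Section 2 formulates the model. Section 3 introduces an auxiliary stopping problem and derives an upper bound on the price of risk. Section 4 shows that the bound gives the exact growth rate. Sections 5 and 6 treat infrequent and frequent trading, respectively. Section 7 contains some closing remarks.

## 2. Problem Formulation

Let $W$ be a standard $m$-dimensional Brownian motion on its canonical space $(\Omega,\mathcal F,P)$, with augmented filtration $\{\mathcal F_t\}$.

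**Notation.** A prime denotes transposition. The unit vectors of $R^m$ are $e_1,\dots,e_m$, and $e_0=0$. For $x\in R^m$ we put $x_0=0$. The letter $C$ denotes positive constants that may change from line to line.

The bond pays interest at a constant rate $r$, and the stock prices satisfy

$$dP_i(t)=P_i(t)\{b_i\,dt+\sigma_i\,dW(t)\},\qquad i=1,\dots,m,$$

where $\sigma_i$ is the $i$th row of a constant $m\times m$ matrix $\sigma$. We assume throughout that

$$\Sigma\equiv\sigma\sigma'>0,\qquad B_i\equiv b_i-r>0,\quad i=1,\dots,m. \tag{2.1}$$

Put

$$z^*=\Sigma^{-1}B,\qquad \rho=B'\Sigma^{-1}B,\qquad a_i=B_i-\tfrac12\Sigma_{ii}.$$

The discounted prices, normalized to start at 1, are $S_i(t)=e^{X_i(t)}$, where $X(t)=at+\sigma W(t)$. The bond corresponds to $S_0\equiv1$.

A portfolio $u(t)\in R^m$ lists the discounted amounts held in the stocks. It is *admissible* if it is progressively measurable and $E\int_0^T|u|^2dt<\infty$. Its discounted gain is

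$$G(t)=\int_0^tu(s)'\{B\,ds+\sigma\,dW(s)\}.$$

**Definition 2.1.** For $N\ge1$, an admissible portfolio has *at most $N$ holding periods* if there are stopping times $0=\tau_0\le\tau_1\le\dots\le\tau_N\le T$ with the following properties. On $(\tau_n,\tau_{n+1}]$ the share holdings $u_i/S_i$ are constant and $\mathcal F_{\tau_n}$-measurable, and on $(\tau_N,T]$ one has $u=0$. The set of these portfolios is denoted by $\mathcal U_N(T)$.

Thus there are at most $N$ trading dates after time 0, including the final liquidation.

**Definition 2.2.** The *price of risk with $N$ holding periods* is

$$k_N(T)=\sup\left\{\frac{EG(T)}{\sqrt{\operatorname{Var}G(T)}}:\ u\in\mathcal U_N(T),\ \operatorname{Var}G(T)>0\right\}.$$

We write $\Phi_N(T)=\log(1+k_N(T)^2)$ and $k_\infty(T)=\sqrt{e^{\rho T}-1}$.

## 3. An Auxiliary Stopping Problem

Let $Y=1-G$ be the shortfall from a unit target. Itô's formula gives

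$$d(e^{\rho t}Y^2)=e^{\rho t}|\sigma'(u-z^*Y)|^2dt-2e^{\rho t}Yu'\sigma\,dW. \tag{3.1}$$

The stochastic integral is a martingale, because $\sup_{t\le T}|Y(t)|$ and $u$ are square integrable. Hence $e^{\rho t}Y^2$ is a submartingale.

As in [12] and [18], we pass to a quadratic criterion. This step does not require $\mathcal U_N(T)$ to be convex.

**Lemma 3.1.** *One has $e^{-\Phi_N(T)}=\inf\{EY(T)^2:u\in\mathcal U_N(T)\}$.*

*Proof.* The set $\mathcal U_N(T)$ is closed under multiplication by real numbers. Since $EY(T)^2\ge e^{-\rho T}$ for every portfolio, $G(T)$ cannot be a nonzero constant. If $\operatorname{Var}G(T)>0$, then

$$\min_{s\in R}E(1-sG(T))^2=\left(1+\frac{(EG(T))^2}{\operatorname{Var}G(T)}\right)^{-1}.$$

Take the infimum over $u$. □

A *holding rule* is a pair $(y,\tau)$, where $y=(y_0,\dots,y_m)$ satisfies $\sum_iy_i=1$ and $\tau$ is a bounded stopping time. It prescribes $u_i=-y_iS_i$ until time $\tau$, so that the shortfall is

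$$Y^y(t)=\sum_{i=0}^my_iS_i(t).$$

For $\lambda\ge0$ define $c(\lambda)\in[0,\infty]$ by

$$e^{-c(\lambda)}=\inf_{(y,\tau)}E\left[e^{\lambda\tau}Y^y(\tau)^2\right]. \tag{3.2}$$

The function $c$ is nonincreasing, and $c(\rho)=0$ by (3.1). Set

$$\Lambda(\nu)=\inf_{0\le\lambda\le\rho}\{\lambda+\nu c(\lambda)\},\qquad\nu>0. \tag{3.3}$$

Then $\Lambda$ is concave, continuous, and nondecreasing, with values in $[0,\rho]$.

We shall use the strong Markov property in the following form. Suppose the share holdings are constant between bounded stopping times $\theta\le\tau$. On $\{Y(\theta)\ne0\}$, conditionally on $\mathcal F_\theta$, the process $Y(\theta+\cdot)/Y(\theta)$ stopped at $\tau-\theta$ is the shortfall of a holding rule for the Brownian motion $W(\theta+\cdot)-W(\theta)$.

**Theorem 3.1.** *For all $N\ge1$ and $T>0$,*

$$\Phi_N(T)\le T\Lambda(N/T). \tag{3.4}$$

*Proof.* Let $u\in\mathcal U_N(T)$ and $0\le\lambda\le\rho$. By (3.2),

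$$E\left[e^{\lambda\tau_{n+1}}Y(\tau_{n+1})^2\mid\mathcal F_{\tau_n}\right]\ge e^{-c(\lambda)}e^{\lambda\tau_n}Y(\tau_n)^2,$$

the inequality being trivial where $Y(\tau_n)=0$. Since $\tau_N\le T$ and $Y(T)=Y(\tau_N)$, iteration gives $EY(T)^2\ge e^{-\lambda T-Nc(\lambda)}$. Now apply Lemma 3.1. □

The next lemma shows that very high leverage is of no use in (3.2).

**Lemma 3.2.** *There is a bounded set $\mathcal Y$, independent of $\lambda\ge0$, such that the infimum in (3.2) is unchanged when $y$ is restricted to $\mathcal Y$.*

*Proof.* Choose $L$ so that the drift $u'\Sigma u-2YB'u$ of $Y^2$ is nonnegative whenever $|u|\ge L|Y|$. Let $\mathcal Y$ consist of those $y$ with $\sum_iy_i=1$ and $|(y_1,\dots,y_m)|\le L$. Let $J\le1$ be the restricted infimum.

For a rule with $y\notin\mathcal Y$, let $\theta$ be the first time at which $|u|\le L|Y^y|$. As $u$ never vanishes before $\tau$, we have $Y^y(\theta)\ne0$ on $\{\theta<\tau\}$. Conditioning at $\theta\wedge\tau$ yields

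$$E\left[e^{\lambda\tau}Y^y(\tau)^2\right]\ge J\,E\left[e^{\lambda(\theta\wedge\tau)}Y^y(\theta\wedge\tau)^2\right]\ge J.\qquad\square$$

## 4. The Growth Rate

To attain (3.4), the investor must use up time and trades together on the rare paths that determine the variance. We arrange this by letting $\lambda$ depend on how far trading has fallen behind schedule. The device is in the spirit of Blackwell's approachability [6].

**Theorem 4.1.** *If $T\to\infty$ and $N/T\to\nu\in(0,\infty)$, then $\Phi_N(T)/T\to\Lambda(\nu)$.*

*Proof.* The upper bound follows from Theorem 3.1. For the lower bound we may assume $\Lambda(\nu)>0$. Fix $0<\alpha<\Lambda(\nu)$ and put $h=1/\nu$.

For each $\lambda\in[0,\rho]$ we have $c(\lambda)>(\alpha-\lambda)h$. Hence some holding rule satisfies

$$E\left[e^{\lambda(\tau-h)}Y^y(\tau)^2\right]<e^{-\alpha h}. \tag{4.1}$$

For a fixed rule, (4.1) is an open condition on $\lambda$. By compactness, a finite list of rules serves all $\lambda\in[0,\rho]$. Let $H\ge h$ bound their stopping times, and let $T>H$.

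For $\kappa>0$ define

$$\psi(s)=\max_{0\le\lambda\le\rho}\left(\lambda s-\tfrac12\kappa\lambda^2\right).$$

Then $\psi(0)=0$, $\psi\ge0$, and $\psi(s)\ge\alpha s-\kappa\rho^2/2$. The derivative $\dot\psi$ takes values in $[0,\rho]$ and has Lipschitz constant $1/\kappa$.

At time $\tau_n$, compute the delay $\Delta_n=\tau_n-nh$ and put $\lambda=\dot\psi(\Delta_n)$. Apply the first listed rule that satisfies (4.1) for this $\lambda$, restarted at $\tau_n$ and with its positions multiplied by $Y(\tau_n)$. This defines $\tau_{n+1}$. Since $|\Delta_{n+1}-\Delta_n|\le H$,

$$\psi(\Delta_{n+1})\le\psi(\Delta_n)+\lambda(\tau_{n+1}-\tau_n-h)+\frac{H^2}{2\kappa}.$$

By (4.1), therefore,

$$Z_n=Y(\tau_n)^2\exp\left\{\alpha nh+\psi(\Delta_n)-\frac{nH^2}{2\kappa}\right\}$$

is a supermartingale with $Z_0=1$.

Liquidate at the first $n$ for which $n=N$ or $\tau_n>T-H$. This happens no later than $T$. Only finitely many rules are used, so the portfolio is square integrable and belongs to $\mathcal U_N(T)$.

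If liquidation occurs with $n=N$, then $\alpha nh+\psi(\Delta_n)\ge\alpha Nh$. Otherwise

$$\alpha nh+\psi(\Delta_n)\ge\alpha\tau_n-\tfrac12\kappa\rho^2\ge\alpha(T-H)-\tfrac12\kappa\rho^2.$$

Optional sampling and Lemma 3.1 give

$$\Phi_N(T)\ge\alpha\min\{Nh,T-H\}-\frac{\kappa\rho^2}{2}-\frac{NH^2}{2\kappa}.$$

Take $\kappa=\sqrt T$, let $T\to\infty$, and then let $\alpha\uparrow\Lambda(\nu)$. □

No convexity of $c$ was needed. In this respect (3.3) resembles Hopf's formula for Hamilton–Jacobi equations with nonconvex Hamiltonians [11], [3], [4].

## 5. Infrequent Trading

In this section we determine $\Lambda$ near $\nu=0$. For $j=0,\dots,m$ introduce the cone

$$K_j=\{x\in R^m:\ x_j\ge x_i,\ i=0,\dots,m\},$$

on which asset $j$ performs best. Put

$$I(x)=\tfrac12(x-a)'\Sigma^{-1}(x-a),\qquad\lambda_j=\min_{x\in K_j}\{I(x)-2x_j\},\qquad\lambda_*=\max_{0\le j\le m}\lambda_j. \tag{5.1}$$

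Thus $\lambda_*\ge\lambda_0\ge0$ is found from $m+1$ convex quadratic programs.

Let $x^j$ be the minimizer in (5.1), and let $g_j=\Sigma^{-1}(x^j-a)-2e_j$ be the gradient there. Since $K_j$ is a convex cone,

$$g_j'x\ge0\quad(x\in K_j),\qquad g_j'x^j=0. \tag{5.2}$$

Let $P^j$ be the law under which $X$ has drift $x^j$. Girsanov's formula and (5.2) give

$$S_j(t)^2\,\frac{dP}{dP^j}\Big|_{\mathcal F_t}=\exp\{-g_j'X(t)-\lambda_jt\}. \tag{5.3}$$

Put $d_j=e_j$ for $j\ge1$ and $d_0=-(1,\dots,1)'$. Adding $sd_j$ to $x$ increases every difference $x_j-x_i$, $i\ne j$, by $s$.

For a nonempty bounded open convex set $D\subset R^m$, let $\mu(D)$ be the principal Dirichlet eigenvalue of $-\frac12\sum_{i,l}\Sigma_{il}\partial_i\partial_l$ on $D$. The following estimate holds for every stopping time. Its proof uses the classical device of an eigenfunction in a moving tube (compare [17]).

**Lemma 5.1.** *Let $D\subset K_j$ be such a set, let $\beta=\sup_{x\in D}g_j'x$, and let $p>1$. There is a constant $C$ such that*

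$$E\left[e^{\lambda\tau}Y^y(\tau)^2\right]\ge R^{-C}e^{-\beta R}$$

*whenever $R\ge2$, $\lambda\ge\lambda_j+p\mu(D)/R^2$, and $(y,\tau)$ is a holding rule with $y\in\mathcal Y$ and $y_j=\max_iy_i$.*

*Proof.* Fix $\bar x\in D$. For a large $s$ and a small $l_0\le1$, define

$$\begin{aligned}
\varphi(t)&=tsd_j-(1-t)l_0\bar x,& l(t)&=l_0,&&0\le t\le1,\\
\varphi(t)&=sd_j+(t-1)x^j,& l(t)&=\min\{l_0\sqrt t,R\},&&t\ge1.
\end{aligned}$$

Let $U=(X-\varphi)/l$, so that $U(0)=\bar x$. Let $\theta$ be the exit time of $U$ from $D$.

We claim that $s$ and $l_0$ can be chosen independently of $R$ and $y$ so that

$$Y^y(t)\ge\frac{S_j(t)}{2(m+1)},\qquad g_j'X(t)\le C+\beta R,\qquad t<\theta. \tag{5.4}$$

Note that $y_j\ge1/(m+1)$ and that $\mathcal Y$ is bounded. For $t\le1$ we have $X=tsd_j+O(l_0)$, and hence

$$Y^y/S_j=y_j+(1-y_j)e^{-ts}+O(l_0)\ge\frac1{m+1}-O(l_0).$$

For $t\ge1$ we have $X\in sd_j+K_j$, and hence $Y^y/S_j\ge y_j-O(e^{-s})$. This proves the first part of (5.4). The second follows from (5.2).

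Let $f$ be the principal eigenfunction of $D$, with maximum 1. It is positive and smooth in $D$ and vanishes continuously on the boundary. Under $P^j$,

$$dU=l^{-1}\sigma\,dW^j-l^{-1}v\,dt,\qquad v=\dot\varphi-x^j+\dot l\,U,$$

where $W^j$ is a Brownian motion. Put $\xi=\sigma'\nabla f(U)/(lf(U))$. Before time $\theta$, the drift of $f(U)^p$ divided by $f(U)^p$ equals

$$-\frac{p\mu(D)}{l^2}+\frac{p(p-1)}2|\xi|^2-p\,\xi'\sigma^{-1}v\ \ge\ -\frac{p\mu(D)}{l^2}-\frac{p|\sigma^{-1}v|^2}{2(p-1)}.$$

Consequently $e^{A(t)}f(U(t))^p1_{\{t<\theta\}}$ is a $P^j$-submartingale, where

$$A(t)=\int_0^t\left\{\frac{p\mu(D)}{l^2}+C|\dot\varphi-x^j|^2+C\dot l^{\,2}\right\}\le\frac{p\mu(D)}{R^2}\,t+C\log R.$$

To justify this, localize inside $D$ and use bounded convergence. In particular,

$$E^j\left[e^{A(\tau)};\tau<\theta\right]\ge f(\bar x)^p. \tag{5.5}$$

By (5.3) and (5.4),

$$E\left[e^{\lambda\tau}Y^y(\tau)^2\right]\ge C^{-1}E^j\left[e^{(\lambda-\lambda_j)\tau-g_j'X(\tau)};\tau<\theta\right]\ge R^{-C}e^{-\beta R}E^j\left[e^{A(\tau)};\tau<\theta\right].$$

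Together with (5.5), this proves the lemma. □

**Theorem 5.1.** *If $T\to\infty$ and $1\le N=o(T)$, then $\Phi_N(T)/T\to\lambda_*$. Moreover, $\Lambda(0+)=\lambda_*<\rho/2$.*

*Proof.* We first compare $\lambda_*$ with $\rho$. The point $x=a-B+\Sigma e_j$ satisfies $x_j-x_i=|\sigma_i-\sigma_j|^2/2$, with $\sigma_0=0$. It therefore lies in the interior of $K_j$. For $j\ge1$,

$$I(x)-2x_j=\rho/2-B_j-\Sigma_{jj}/2<\rho/2.$$

For $j=0$ we have $I(x)=\rho/2$ and $\nabla I(x)\ne0$. Hence $\lambda_*<\rho/2$.

Next consider the single holding period with

$$Y=(m+1)S_j-\sum_{0\le i\le m,\ i\ne j}S_i, \tag{5.6}$$

liquidated when $Y$ reaches 0 or at time $T$, whichever is earlier. If 0 has not been reached, then $0<Y(T)\le(m+1)S_j(T)$ and $X(T)+\log(m+1)d_j\in K_j$. By (5.2) and (5.3), $EY(T)^2\le Ce^{-\lambda_jT}$. Thus

$$\Phi_N(T)\ge\Phi_1(T)\ge\lambda_*T-C,$$

and $\Lambda\ge\lambda_*$ by Theorem 4.1.

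Conversely, let $\lambda_*<\lambda\le\rho$. For each $j$, apply Lemma 5.1 with any $D\subset K_j$ and a sufficiently large $R$. By Lemma 3.2, $c(\lambda)<\infty$. Hence $\Lambda(0+)\le\lambda$. Letting $\lambda\downarrow\lambda_*$ and using Theorem 3.1 completes the proof. □

So a single round trip achieves the same exponent as any sublinear number of trades. For $j=0$, rule (5.6) buys a basket of all the stocks and sells it at a profit target. For $j\ge1$, it shorts stock $j$ against the others.

We now find the first correction to $\lambda_*$ under the condition

$$\zeta\equiv\Sigma^{-1}a\ \text{ has strictly positive entries.} \tag{5.7}$$

For one stock this means $b-r>\sigma^2/2$.

**Theorem 5.2.** *Assume (5.7). Let $\mu=\mu(D)$ for the simplex*

$$D=\{x\in R^m:\ x_1<0,\dots,x_m<0,\ \zeta'x>-1\}.$$

*Then $\lambda_*=\frac12a'\Sigma^{-1}a$, and*

$$\Lambda(\nu)=\lambda_*+(3+o(1))\left(\frac{\mu\nu^2}{4}\right)^{1/3},\qquad\nu\to0.$$

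*Proof.* Since $\nabla I(0)=-\zeta$, we have $x^0=0$, $g_0=-\zeta$, and $\lambda_0=I(0)$. For $j\ge1$, the derivative of $I(x)-2x_j$ at 0 in the direction $e_j\in K_j$ is $-\zeta_j-2<0$. Hence $\lambda_j<\lambda_0=\lambda_*$. We shall prove that

$$c(\lambda_*+\varepsilon)\sim\sqrt{\mu/\varepsilon},\qquad\varepsilon\downarrow0. \tag{5.8}$$

Fix $p>1$. Consider rules with $y\in\mathcal Y$ whose largest entry has index $j\ge1$. Lemma 5.1 bounds their cost below by a positive constant, uniformly in $\lambda\ge\lambda_*$. For $j=0$, apply the lemma to the simplex, with $\beta=1$ and $R=\sqrt{p\mu/\varepsilon}$. By Lemma 3.2,

$$c(\lambda_*+\varepsilon)\le\sqrt{p\mu/\varepsilon}+C\log(1/\varepsilon)$$

for small $\varepsilon$.

For the opposite inequality, put

$$R_1=p^{-1}\sqrt{\mu/\varepsilon},\qquad R_2=R_1-\log(m+1)\sum_i\zeta_i.$$

Use (5.6) with $j=0$, and let $\tau$ be the first time at which $Y=0$ or $\zeta'X=-R_2$. Before $\tau$, the process $X+\log(m+1)d_0$ stays in $R_1D$. Under $P^0$ it has no drift.

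Dilate $D$ by the factor $p$ about an interior point. The resulting domain has eigenvalue $\mu/p^2$, and its eigenfunction $\tilde f$ is bounded away from zero on $D$. The process

$$e^{\varepsilon t}\tilde f\big((X(t)+\log(m+1)d_0)/R_1\big)$$

is a $P^0$-martingale until $\tau$. Hence $E^0e^{\varepsilon\tau}\le C$, with $C$ independent of $\varepsilon$.

Until $\tau$, we have $0\le Y\le m+1$, and $\zeta'X$ is bounded above. By (5.3) and dominated convergence,

$$\lim_{t\to\infty}E\left[e^{(\lambda_*+\varepsilon)(\tau\wedge t)}Y(\tau\wedge t)^2\right]=E^0\left[e^{\varepsilon\tau+\zeta'X(\tau)}Y(\tau)^2\right]\le Ce^{-R_2}.$$

Thus $c(\lambda_*+\varepsilon)\ge p^{-1}\sqrt{\mu/\varepsilon}-C$. Letting $p\downarrow1$ proves (5.8).

By (5.8) and monotonicity, $c=\infty$ on $[0,\lambda_*]$. Therefore

$$\Lambda(\nu)-\lambda_*=\inf_{0<\varepsilon\le\rho-\lambda_*}\{\varepsilon+\nu c(\lambda_*+\varepsilon)\}.$$

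This infimum tends to zero with $\nu$, so only small $\varepsilon$ matter. Finally, the minimum of $\varepsilon+\nu\sqrt{\mu/\varepsilon}$ is $3(\mu\nu^2/4)^{1/3}$. □

## 6. Frequent Trading

We turn to the regime $N/T\to\infty$. Define the symmetric matrix

$$V=\sigma'\{\operatorname{diag}(z^*)+z^*z^{*\prime}\}\sigma,$$

with eigenvalues $v_1,\dots,v_m$. It vanishes only if $z^*=0$ or $z^*=-e_j$ for some $j\ge1$, and (2.1) excludes both cases. Hence there is a unique $\gamma>0$ satisfying

$$\sum_{i=1}^m\left(\sqrt{1+4v_i^2/\gamma}-1\right)=4. \tag{6.1}$$

**Theorem 6.1.** *Fix $T_0>0$. As $N/T\to\infty$, uniformly in $T\ge T_0$,*

$$\Phi_N(T)=\rho T-(\gamma+o(1))\frac{T^2}{N}.$$

*Proof.* Let $M$ be the positive definite matrix that commutes with $V$ and solves $M+V^2M^2/\gamma=\mathrm{Id}$. Then $M\le\mathrm{Id}$, and (6.1) says that $\operatorname{tr}(V^2M)=2\gamma$.

Where $Y\ne0$, put $z=u/Y$ and $w=\sigma'(z-z^*)$. During a holding period, $z$ has polynomial drift and diffusion coefficient $\{\operatorname{diag}(z)+zz'\}\sigma$. By (3.1), for smooth $f$ the drift of $e^{\rho t}Y^2f(w)$ is

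$$e^{\rho t}Y^2\{|w|^2f+\mathcal Lf\}.$$

Here $\mathcal L$ is a diffusion operator with polynomial coefficients, whose second-order part at $w=0$ is $\frac12\operatorname{tr}(V^2\nabla^2)$.

For small $\delta>0$ put

$$q(w)=w'Mw,\qquad F(w)=-\frac{(\delta-q(w))_+^2}{4\gamma}.$$

On $\{q<\delta\}$,

$$\tfrac12\operatorname{tr}(V^2\nabla^2F)=\delta-q-w'V^2M^2w/\gamma=\delta-|w|^2.$$

On this set $w=O(\delta^{1/2})$, $\nabla F=O(\delta^{3/2})$, and $\nabla^2F=O(\delta)$. Consequently,

$$\mathcal LF=\delta-|w|^2+O(\delta^{3/2}),\qquad\mathcal Lq=2\gamma+O(\delta^{1/2}). \tag{6.2}$$

Fix $0<\varepsilon<1/2$.

*Upper bound.* Let $\lambda=\rho-(1-\varepsilon)\delta$. For any holding rule consider

$$Z=e^{\lambda t}Y^2(1+F(w)).$$

Near a zero of $Y$ one has $|w|\to\infty$, so $Z=e^{\lambda t}Y^2$ there. Itô's formula applies to $Z$, because $s\mapsto(\delta-s)_+^2$ has a Lipschitz derivative.

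On $\{q<\delta\}$, the drift of $Z$ is $e^{\lambda t}Y^2\{\varepsilon\delta+O(\delta^{3/2})\}$ by (6.2). Elsewhere it is nonnegative by (3.1), since either $Y=0$ or $|w|^2\ge q\ge\delta$. Also, $Z$ is dominated on $[0,\tau]$ by a multiple of $\sup_{t\le\tau}Y(t)^2$. For small $\delta$ it is therefore a submartingale, and

$$E\left[e^{\lambda\tau}Y(\tau)^2\right]\ge EZ(\tau)\ge Z(0)\ge1-\frac{\delta^2}{4\gamma}.$$

Taking $\delta=2\gamma T/N$ and using Theorem 3.1, we obtain

$$\rho T-\Phi_N(T)\ge(1-\varepsilon)\delta T+N\log\left(1-\frac{\delta^2}{4\gamma}\right)=(1-2\varepsilon+o(1))\frac{\gamma T^2}{N}.$$

*Lower bound.* Now let $\delta=2(1+\varepsilon)\gamma T/N$. Start with $z=z^*$, and reset $z$ to $z^*$ whenever $q(w)$ reaches $\delta$. The holding periods are independent, identically distributed, and positive, so the reset times $\tau_n$ do not accumulate. Let $n(T)$ be the number of resets up to time $T$.

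Since $z$ is bounded, $Y$ stays positive and the portfolio is admissible. By (3.1),

$$Y(t)^2\exp\left\{\rho t-\int_0^t|w|^2ds\right\}$$

is the density process of a probability $\tilde P$. Under $\tilde P$, the generator of $w$ between resets is $\mathcal L$.

At each reset $q$ drops by $\delta$, whereas $F-\delta q/(4\gamma)$ does not jump. Applying Itô's formula and (6.2) to these two functions gives

$$\delta\,n(T)\le2\gamma T+M_1(T)+O(\delta^{1/2}T), \tag{6.3}$$

$$\int_0^T|w|^2dt=\frac{\delta T}2+M_2(T)+O(\delta^{3/2}T+\delta^2). \tag{6.4}$$

The error bounds are deterministic. The processes $M_1$ and $M_2$ are continuous $\tilde P$-martingales starting at 0, with $\langle M_1\rangle_T\le C\delta T$ and $\langle M_2\rangle_T\le C\delta^3T$.

For small $\delta$, (6.3) shows that $n(T)\ge N$ implies $M_1(T)\ge\varepsilon\gamma T$. By the exponential martingale inequality,

$$\tilde P(n(T)\ge N)\le e^{-\eta N}$$

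for some $\eta>0$ independent of $N$ and $T$.

Liquidate at $T\wedge\tau_N$. The resulting portfolio belongs to $\mathcal U_N(T)$. Using (6.4), $|w|^2\le C\delta$, and $T=o(N)$, we find

$$\begin{aligned}
e^{\rho T}EY(T\wedge\tau_N)^2&\le\tilde E\exp\left\{\int_0^T|w|^2dt\right\}+e^{(\rho+C\delta)T}\tilde P(n(T)\ge N)\\
&\le\exp\left\{(1+\varepsilon+o(1))\frac{\gamma T^2}N\right\}+e^{-\eta N/2}.
\end{aligned}$$

Since $T\ge T_0$, the last term is $o(T^2/N)$. Apply Lemma 3.1, and let $\varepsilon\downarrow0$ in both bounds. □

**Corollary 6.1.** *The following statements hold.*

(i) *As $T\to\infty$, $\Phi_N(T)=T\Lambda(N/T)+o(T)$, uniformly in $N\ge1$.*

(ii) *As $\nu\to\infty$, $\rho-\Lambda(\nu)\sim\gamma/\nu$.*

(iii) *If $T\to\infty$ and $N/T^2\to s\in[0,\infty]$, then $k_N(T)/k_\infty(T)\to e^{-\gamma/(2s)}$. The limit is read as 0 for $s=0$ and as 1 for $s=\infty$.*

*Proof.* For (i), pass to a subsequence along which $N/T$ converges in $[0,\infty]$. Then apply Theorem 5.1, 4.1, or 6.1, together with (3.4). Part (ii) follows from Theorem 4.1 and the uniformity in Theorem 6.1. Part (iii) follows from Theorem 6.1 when $0<s<\infty$, and from monotonicity in $N$ otherwise. □

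**Remark 6.1.** It is essential that the number of trades be bounded on every path. For large $T$, begin with $Y=1-L(S_1-1)$, and stop when $Y$ reaches 0 or $T^3$, or at time 1. As $L\to\infty$, this stopping time $\tau$ tends to zero in probability. The stopped shortfall is a bounded martingale under the risk-neutral measure, whose density on $\mathcal F_\tau$ tends to 1 in $L^1$. Hence

$$P(Y(\tau)>0)\to T^{-3},\qquad EY(\tau)^2\to T^3.$$

On $\{Y(\tau)>0\}$, continue for a time $T-1$ with the portfolio of Theorem 6.1, using $\lceil T^2\rceil$ periods. For large $L$ the expected number of periods is $1+O(1/T)$, while $EY(T)^2\le CT^3e^{-\rho T}$. The full exponent $\rho$ is thus retained.

We close the section with an example. For one stock, write $\vartheta=\sqrt\rho-\sigma/2$, where $\sigma>0$. Then

$$\lambda_*=\tfrac12\vartheta_+^2,\qquad\gamma=\tfrac16(B+\rho)^2.$$

Letting $\sigma\to0$ with $\rho$ fixed shows that the factor $1/2$ in Theorem 5.1 cannot be lowered. If $\vartheta>0$, then $\mu=\pi^2\vartheta^2/2$, and

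$$\Lambda(\nu)-\lambda_*\sim\tfrac32(\pi\vartheta\nu)^{2/3},\qquad\nu\to0.$$

For comparison, with equally spaced dates $h=T/N$ apart, the frontier of [12] gives

$$\log(1+k^2)=N\log\left(1+\frac{(1-e^{-Bh})^2}{e^{\sigma^2h}-1}\right).$$

Its growth rate tends to 0 as $h\to\infty$, rather than to $\lambda_*$. As $h\to0$ its loss is asymptotic to $3\gamma T^2/N$, in agreement with the factor of three known from hedging [8].

In the market considered in [18], $r=6\%$, $b=12\%$, and $\sigma=15\%$. Then $\rho=0.16$, $\lambda_*\approx0.0528$, and $\gamma\approx0.00807$. One round trip therefore captures about a third of the continuous-trading exponent. To leading order, keeping 90% of the price of risk over 30 years takes about 35 well-timed holding periods, against about 104 equally spaced ones.

## 7. Concluding Remarks

This paper determines the growth rate of the mean-variance price of risk when the number of trades is bounded on every path, in a market with constant coefficients and positive excess returns. Three scales emerge. A sublinear number of trades gives the same exponent as one round trip, and this is less than half of the continuous-trading exponent. A linear number gives the exponent $\Lambda(\nu)$. A quadratic number is needed to keep a fixed fraction of the price of risk itself.

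Several questions remain. At intermediate frequencies, $\Lambda$ is characterized by the stopping problem (3.2), for which we have given no closed form. When (5.7) fails, $\lambda_*$ is still given by (5.1), but we have not found the next term. Finally, the upper bounds on the price of risk remain valid under additional portfolio constraints, although they need not then be attained. It would be of interest to find the exact rates when short-selling is prohibited or the coefficients are random.
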